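# How fast does the number of moments in MMD grow with the dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takhanov measures the complexity of a Maximum Mean Discrepancy by the number of local moments needed to approximate it. We determine the exponent with which this number grows in the dimension $n$, for every dot-product kernel on the unit sphere. The exponent is an integer or is infinite: if $n^{q+1-\theta}$ local moments with arbitrary features give a vanishing error for some $\theta>0$, then the monomials of degree at most $q$ suffice in every dimension. This happens exactly when the Taylor coefficients of the kernel are a mixture of Poisson sequences with explicit polynomial weights. For $q=0$ these are Schoenberg's radial kernels.

We also give two-sided bounds at a fixed accuracy $\varepsilon$. The exponent of $(c+y\cdot y')^d$ is bounded independently of $d$ if $c>0$, and is of order $d$ if $c=0$. The two-layer ReLU neural tangent kernel needs $n^{\Theta(\varepsilon^{-4})}$ local moments, while the Laplace kernel needs one.

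## 1 Introduction

Generative modeling and two-sample testing both require a distance between high-dimensional distributions. A common choice is the Maximum Mean Discrepancy [9],
$${\rm MMD}_K(\mu,\nu)^2=\iint K(y,y')\,d(\mu-\nu)(y)\,d(\mu-\nu)(y').$$
To explain what this distance compares, Takhanov [18] represented $K$ by the symbol of a pseudo-differential operator. When the symbol has rank $r$, the distance compares $r$ *local moments*: averages of features $g_1,\dots,g_r$ over sliding windows. He introduced the error $d_K(r)$ of the best such approximation and bounded it by singular values of the symbol. His motivating question was how this structure changes with a bandwidth, or with the degree of a polynomial kernel.

An answer needs lower bounds, and singular values do not provide them. A kernel has a great many symbols, and $d_K(r)$ is an infimum over all of them, as well as over all features and windows.

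We answer the question for the kernels
$$K_n(y,y')=\kappa(y\cdot y'),\qquad \kappa(u)=\sum_{k\ge0}a_ku^k,\qquad a_k\ge0,\quad \sum_k a_k=1,$$
on the unit sphere of $\mathbb R^n$. Up to normalization, these are all the continuous rotation-invariant kernels that are positive definite on every sphere [17]. Let $\mathcal C_q$ be the closed convex cone generated by the sequences
$$b_k=k(k-1)\cdots(k-j+1)\,P(k)^2\,\frac{\lambda^k}{k!},\qquad \lambda>0,\quad P\in\mathbb R[k],\quad j+\deg P\le q. \tag{1}$$
Our main result, Theorem 1, is a dichotomy. If $a\in\mathcal C_q$, then $\binom{n+q}{q}$ local moments give zero error in every dimension. If $a\notin\mathcal C_q$, then for every $\theta>0$ the error with $n^{q+1-\theta}$ local moments stays bounded away from zero as $n\to\infty$.

Theorem 2 bounds the error from both sides by the Hellinger distances from $a$ to these cones. It gives the following counts at a small fixed accuracy $\varepsilon$.

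| Kernel (normalized) | Number of local moments |
|---|---|
| Gaussian or Laplace, any bandwidth | $1$ |
| $(c+y\cdot y')^d$, $c>0$ | $O(n^{1/(c(1+c)\varepsilon^2)})$, uniformly in $d$ |
| $(y\cdot y')^d$ | $n^{\Theta(d)}$ |
| Two-layer ReLU neural tangent kernel | $n^{\Theta(\varepsilon^{-4})}$ |

The Laplace and neural tangent kernels have eigenvalues that decay at the same rate [7], so the count is not determined by that rate.

Besides [18], the closest work concerns one local moment with a constant feature, that is, a translation-invariant kernel. Schoenberg [16] showed that radial kernels valid in all dimensions are mixtures of Gaussians, which corresponds to $\mathcal C_0$. Pennington, Yu and Kumar [15] and Liu et al. [13] showed that particular radial extensions of spherical polynomial and neural kernels are not positive definite, and [15] fits mixtures of Gaussians to polynomial kernels. Integer exponents are known for regression with random features [8], and Yan and Zhang [20] studied which ordinary moments a high-dimensional kernel test detects. Counting dimensions of function spaces does not settle our problem, because the modulations of a single feature already span a dense subspace of $L_2$.

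The proof takes place in Fock space and uses ideas from quantum optics. We first remove the unknown modulation by comparing two copies of a vector. This is the beam-splitter test for coherent states [1]. Dimension-free robustness of such tests for coherent and Gaussian states is proved in [4, 19]. We need, and prove, a version for an exponential times a polynomial, a class related to the stellar hierarchy [5]. This determines the exponent up to a constant factor. The exact exponent comes from Proposition 8, which removes the exponential at almost no cost in dimension. Its central step is modeled on strong subadditivity of entropy [12].

## 2 Preliminaries

We write $P_V$ for the orthogonal projection onto $V$ and ${\rm tr}_2$ for the partial trace over the second factor. For $x\in H_1\otimes H_2$ and $b\in H_2$, the *contraction* $\langle x,b\rangle_2\in H_1$ is the inner product in the second factor. Most objects depend on $n$, and we omit this index. We say that $x$ is *near* $V$ if ${\rm dist}(x,V)\to0$ as $n\to\infty$.

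### 2.1 Symbols and local moments

Let $\mathbb S\subset\mathbb R^n$, $n\ge2$, be the unit sphere with uniform probability measure $\sigma$. A *symbol* of $K$ is a continuous map $y\mapsto F(\cdot,y)$ from $\mathbb S$ to $L_2(\mathbb R^n)$ with
$$K(y,y')=\int F(\xi,y)\overline{F(\xi,y')}\,e^{{\rm i}\xi\cdot(y-y')}\,d\xi .$$
A function $G(\xi,y)=\sum_{j\le r}f_j(\xi)g_j(y)$, with $f_j\in L_2(\mathbb R^n)$ and $g_j$ bounded and measurable, defines the discrepancy
$$\Big\|\sum_{j\le r}f_j(\xi)\int e^{{\rm i}\xi\cdot y}g_j(y)\,d(\mu-\nu)(y)\Big\|_{L_2(d\xi)} .$$
By Plancherel's theorem it compares $r$ local moments, with features $g_j$ and windows $\hat f_j$. Put
$$d_K(r)=\inf_{F,G}\ \sup_{y\in\mathbb S}\|F(\cdot,y)-G(\cdot,y)\|_{L_2},\qquad d^0_K(r)=\inf_{F,G}\|F-G\|_{L_2(d\xi\,d\sigma)} .$$
These are the $\|\cdot\|_{2,\infty}$ and Hilbert–Schmidt errors of [18], written out for data on $\mathbb S$. We do not require symbols to be smooth, which only strengthens the lower bounds.

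Clearly $d_K^0\le d_K$. An error $\varepsilon$ in the first norm changes every value of MMD by at most $2\varepsilon$. Our lower bounds concern $d_K$ and $d_K^0$, and not the weaker task of approximating only the values of MMD.

### 2.2 Fock space

For the following standard facts see [6, 10]. The Fock space $\mathcal B$ consists of entire functions on $\mathbb C^n$ and has the orthonormal basis $z^\alpha/\sqrt{\alpha!}$. Its norm is the $L_2$ norm of the standard complex Gaussian measure. The adjoint of $\partial_j$ is multiplication by $z_j$.

Let $\mathcal B_k$ be the homogeneous polynomials of degree $k$, and let $f_k$ be the component of $f$ in $\mathcal B_k$. The projections $\Pi_{\le k}$ and $\Pi_{>k}$ refer to this grading, and $Nf=\sum_k kf_k$. The *profile* of $f$ is the sequence $(\|f_k\|^2)_k$. Multiplication $\mathcal B_k\otimes\mathcal B_l\to\mathcal B_{k+l}$ has norm at most $2^{(k+l)/2}$.

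The Weyl operators
$$W(\zeta)f(z)=e^{\zeta\cdot z-|\zeta|^2/2}f(z-\bar\zeta),\qquad \zeta\in\mathbb C^n,$$
are unitary, and $W(\zeta)W(\zeta')$ equals $W(\zeta+\zeta')$ up to a phase. On polynomials of degree at most $q$, translation by $\bar\zeta$ has norm at most $e^{|\zeta|\sqrt q}$. Since $\langle W(\zeta)f,g\rangle=e^{-|\zeta|^2/2}\langle f(\cdot-\bar\zeta),g(\cdot+\bar\zeta)\rangle$, we have
$$\|\Pi_{\le q}W(\zeta)\Pi_{\le q}\|\le e^{2|\zeta|\sqrt q-|\zeta|^2/2}. \tag{2}$$

A unit vector $c\in\mathbb R^J$ defines the *splitting* isometry $S_c:\mathcal B\to\mathcal B^{\otimes J}$:
$$S_cf(z^1,\dots,z^J)=f\Big(\sum_j c_jz^j\Big),\qquad S_cW(\zeta)=\Big(\bigotimes_j W(c_j\zeta)\Big)S_c. \tag{3}$$
If $f\in\mathcal B_k$, the squared norm of $S_cf$ is distributed over the degrees in $z^1$ by the binomial law with parameters $k$ and $c_1^2$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The map $f\mapsto\int f(x+{\rm i}x')\,d\gamma(x')$ extends from polynomials to a unitary $\mathcal B\to L_2(\gamma)$, by which we identify the two spaces. It fixes harmonic polynomials. For real $\omega$, it turns $W({\rm i}\omega)$ into multiplication by $e^{{\rm i}\omega\cdot x}$.

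We also use Gaussian hypercontractivity: a Hilbert-space-valued polynomial of degree $d$ in Gaussian variables satisfies $\|f\|_{L_p}\le C_{d,p}\|f\|_{L_2}$ for $p<\infty$.

### 2.3 Contractions of small subspaces

Part (b) below is a variant of the observation that a separable state is at least as mixed as its parts [14].

**Proposition 1.** *(a) If $\|T\|_{\rm HS}^2\le R$, there is a subspace $[T]$ of dimension at most $R\log n$ such that ${\rm dist}(Tx,[T])\le\|x\|/\sqrt{\log n}$ for all $x$.*

*(b) For a finite-dimensional $V\subset H_1\otimes H_2$ there is $V'\subset H_1$ of dimension at most $\dim V\cdot\log n$ such that, for all $x$ and $b$,*
$${\rm dist}(\langle x,b\rangle_2,V')\le\|b\|\big({\rm dist}(x,V)+\|x\|/\sqrt{\log n}\big).$$

*Proof.* For (a), take the span of the left singular vectors whose singular values exceed $1/\sqrt{\log n}$. For (b), apply (a) to the map $V\otimes\overline{H_2}\to H_1$, $v\otimes\bar b\mapsto\langle v,b\rangle_2$. Its squared Hilbert–Schmidt norm is $\dim V$. ∎

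Note that $V'$ does not depend on $b$.

## 3 Kernels with polynomial local moments

**Definition.** Let $\mathcal C_q\subset\ell_1$ be the closed convex cone generated by the sequences (1). Put
$$\delta_q=\inf_{b\in\mathcal C_q}\|\sqrt a-\sqrt b\|_{\ell_2},\qquad r_q=\binom{n+q}{q},\qquad \mathcal V_q=\{W(\zeta)p:\ \zeta\in\mathbb C^n,\ \deg p\le q\}.$$

Thus $\delta_q=0$ if and only if $a\in\mathcal C_q$.

**Example.** On $\mathbb S$, the Gaussian kernel is $e^{\lambda(u-1)}$ with $u=y\cdot y'$. Hence $\mathcal C_0$ contains the coefficients of all scale mixtures of Gaussians, including the Laplace kernel.

**Proposition 2.** *For all $n$ and $q$ we have $d_{K_n}(r_q)\le\delta_q$, with the monomials of degree at most $q$ as features.*

*Proof.* Let $\rho_\lambda$ be the density of $N(0,\lambda I)$. The map
$$y\mapsto \lambda^{j/2}y^{\otimes j}\,e^{\lambda|y|^2/2+{\rm i}\xi\cdot y}\sqrt{\rho_\lambda(\xi)}$$
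is a feature map of the kernel $(\lambda y\cdot y')^je^{\lambda y\cdot y'}$ on $\mathbb R^n$. Applying $P(y\cdot\nabla_y)$ to it multiplies the $k$th coefficient of the kernel by $P(k)^2$, which gives (1). On $\mathbb S$ the new feature map is $e^{{\rm i}\xi\cdot y}$ times a polynomial in $y$ of degree at most $j+\deg P$.

Let $b$ be a finite sum of sequences (1). Taking direct sums, we obtain a feature map of $\sum b_k(y\cdot y')^k$ of the form
$$\Psi(y)=e^{{\rm i}\xi\cdot y}\sum_{|\alpha|\le q}f_\alpha y^\alpha,\qquad f_\alpha\in L_2(\mathbb R^n;\ell_2),$$
which uses finitely many coordinates of $\ell_2$. The correspondence $(\sqrt{b_k}\,y^{\otimes k})_k\mapsto\Psi(y)$ preserves inner products. Using the free coordinates, extend it to an isometry of $\bigoplus_k(\mathbb C^n)^{\otimes k}$ into $L_2(\mathbb R^n;\ell_2)$. The image $\Phi(y)$ of $(\sqrt{a_k}\,y^{\otimes k})_k$ is a feature map of $K_n$, and $\|\Phi(y)-\Psi(y)\|=\|\sqrt a-\sqrt b\|$.

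It remains to make the symbols scalar. Partition $\mathbb R^n$ into cubes $Q$ of diameter $h$. Choose a unitary $U:L_2(\mathbb R^n;\ell_2)\to L_2(\mathbb R^n)$ that maps each $L_2(Q;\ell_2)$ onto $L_2(Q)$. It commutes with multiplication by $e^{{\rm i}\xi\cdot y}$ up to an error of norm $2h$. So $F=e^{-{\rm i}\xi\cdot y}U\Phi(y)$ and $G=\sum(Uf_\alpha)y^\alpha$ differ by at most $\|\sqrt a-\sqrt b\|+2h\|\sqrt b\|$. Let $h\to0$ and take the infimum over $b$. ∎

**Proposition 3.** *For each $n\ge2$, the profiles of the elements of $\mathcal V_q$ generate the closed convex cone $\mathcal C_q$.*

*Proof.* By a unitary change of variables and by continuity, it suffices to consider $\zeta=s\mathbf e_1$ with $s>0$. The vector is then a sum of terms $e^{sz_1}\pi(z_1)w$, where the $w$ are distinct normalized monomials in $z_2,\dots,z_n$ and $\deg\pi+\deg w\le q$. The profiles of these terms add.

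We have $e^{sz_1}\pi(z_1)=\sum_l P(l)s^lz_1^l/l!$, where $\pi\mapsto P$ is a degree-preserving bijection of polynomials. With $j=\deg w$, the profile of the term is $|P(k-j)|^2s^{2(k-j)}/(k-j)!$ for $k\ge j$, and zero for $k<j$. This is a sum of two sequences (1), and every sequence (1) occurs. ∎

## 4 Fock space interpretation of local moments

We now turn an arbitrary approximation by local moments into a statement about a random vector of $\mathcal B$.

**Proposition 4.** *Suppose that $d^0_{K_n}(r)\le\varepsilon+o(1)$ along a sequence of $n$, where $r=r(n)$. Along this sequence there are subspaces $V\subset\mathcal B$ with $\dim V\le r\log n$, and finitely supported random pairs $(X,\omega)$, with $X$ a polynomial of norm one and $\omega\in\mathbb R^n$, such that:*

1. *$\mathbb E\|X_k\|^2\to a_k$ for each $k$;*
2. *$\mathbb E|\langle X,f\rangle|^2\le C_kn^{-k}\|f\|^2$ for each $k$ and all $f\in\mathcal B_k$;*
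3. *$\limsup\mathbb E\,{\rm dist}(W({\rm i}\omega)X,V)^2\le\varepsilon^2$.*

*Proof.* The *error* of a family of vectors with respect to a subspace will mean the square root of the sum, or integral, of their squared distances to it. Fix a degree $d$.

*Reduction to a finite family.* Take nearly optimal $F,G$ and put $h_\xi(y)=e^{{\rm i}\xi\cdot y}F(\xi,y)$. The family $e^{-{\rm i}\xi\cdot y}h_\xi$ in $L_2(\sigma)$ has error at most $\varepsilon+o(1)$ with respect to the span of the features.

The covariance $\int h_\xi h_\xi^*\,d\xi$ is the integral operator of $K_n$. It is scalar on the spherical harmonics of degree $k$, a space of dimension $(1+o(1))n^k/k!$. Its trace on that space tends to $a_k$. Indeed, $u^j$ is a convex combination of the normalized Gegenbauer polynomials of degrees $k\le j$, and these tend to $u^k$.

Project each $h_\xi$ onto the harmonics of degree at most $d$. This adds at most $(\sum_{k>d}a_k)^{1/2}$ to the error. By Carathéodory's theorem for cones, we may replace the integral by a sum over $J\le n^{O(d)}$ pairs $(h_j,\xi_j)$ with the same covariance and the same error. Here the $h_j$ are multiples of the projected $h_{\xi_j}$.

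*Clustering the frequencies.* Give $\xi_j$ the weight $\|h_j\|^2$, and discard the points of weight below $1/(Jn)$. We use ball growing [2]. Around a remaining point, consider closed balls of radii $ln^{0.6}$, $l=0,1,\dots$. Stop at the first ball such that the next one contains at most $1+n^{-0.1}$ times as much remaining weight. Make the remaining points of this ball a cluster, discard the other remaining points of the next ball, and repeat with the points that are left.

Each search stops with $l=O_d(n^{0.1}\log n)$. So the clusters have radius at most $n^{0.8}$ and mutual distances at least $n^{0.6}$, and the discarded weight is $o(1)$.

Put $v_j=e^{-{\rm i}\xi_j\cdot y}h_j$. For $j,j'$ in different clusters, condition on the coordinate $t$ of $\sqrt n\,y$ along $\xi_{j'}-\xi_j$. This gives
$$\langle v_j,v_{j'}\rangle=\int e^{{\rm i}\Delta t}\pi(t)w_n(t)\,dt,\qquad \Delta\ge n^{0.1},$$
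where $w_n\propto(1-t^2/n)_+^{(n-3)/2}$ is a probability density, and $\pi$ is a polynomial of degree at most $2d$ with $\int|\pi|w_n\le1$. The coefficients of $\pi$ are therefore $O_d(1)$. Each fixed derivative of $w_n$ is bounded by a polynomial times $e^{-t^2/4}$, uniformly for large $n$. Integration by parts gives $\langle v_j,v_{j'}\rangle=O_{d,B}(n^{-B})$ for every $B$.

Let $\xi_c$ be the center of the cluster containing $\xi_j$, and put
$$v_j'=e^{-{\rm i}(\xi_j-\xi_c)\cdot y}h_j\otimes\mathbf e_c\in L_2(\sigma)\otimes\ell_2 .$$
The Gram matrices of $(v_j)$ and $(v'_j)$ differ by $o(1)$ in trace norm. The least squared error over subspaces of dimension at most $r$ is the sum of all but the $r$ largest eigenvalues of the Gram matrix, so it changes by $o(1)$. Now contract with $\mathbf e_c$ and use Proposition 1(b). At a further cost $o(1)$ we obtain a subspace $V\subset L_2(\sigma)$, of dimension at most $r\log n$, for the family
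$$e^{{\rm i}\omega_j\cdot\sqrt n y}h_j,\qquad \omega_j=(\xi_c-\xi_j)/\sqrt n,\qquad |\omega_j|\le n^{0.3}.$$

*Passing to Gaussian space.* Write $x=\rho\sqrt n\,y$ with $y\in\mathbb S$. Under $\gamma$ the variables $\rho$ and $y$ are independent, and $L_2(\sigma)$ embeds isometrically in $L_2(\gamma)$. Let $X^j=\sum_k\rho^kh_{j,k}(y)$, where the $h_{j,k}$ are the harmonic components of $h_j$. The $k$th term is a homogeneous harmonic polynomial in $x$, so it lies in $\mathcal B_k$.

Since $\rho-1=O(n^{-1/2})$ in every $L_p$ with $p<\infty$, we have
$$\|X^j-h_j\|=o(\|h_j\|),\qquad \|e^{{\rm i}\omega_j\cdot x}-e^{{\rm i}\omega_j\cdot\sqrt ny}\|_{L_4}=O(n^{-0.2}),$$
uniformly in $j$. By Hölder's inequality and hypercontractivity, passing to the family $W({\rm i}\omega_j)X^j$ adds $o(1)$ to the error. For $k\le d$, the covariance of the family $(X^j_k)_j$ has trace $a_k+o(1)$, and has norm at most $2\,k!\,n^{-k}$ for large $n$.

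Finally let $d\to\infty$ sufficiently slowly. Choose $j$ with probability proportional to $\|X^j\|^2$, and put $X=X^j/\|X^j\|$ and $\omega=\omega_j$. ∎

The mean profile of a finitely supported random element of $\mathcal V_q$ lies in $\mathcal C_q$. The triangle inequality in each degree, together with property 1, therefore gives
$$\delta_q^2\le\liminf\mathbb E\,{\rm dist}(X,\mathcal V_q)^2. \tag{4}$$

### 4.1 Two copies

In $\mathcal B\otimes\mathcal B$ use the variables $z=(z^1+z^2)/\sqrt2$ and $w=(z^1-z^2)/\sqrt2$. Let $\Lambda_m$ be the projection onto the functions of degree at most $m$ in $w$, and put
$$\eta_m(X)=\|(I-\Lambda_m)(X\otimes X)\| .$$
The operator $W(\zeta)\otimes W(\zeta)$ acts as $W(\sqrt2\zeta)$ in the variable $z$ alone. Hence $\eta_m(W(\zeta)X)=\eta_m(X)$.

**Proposition 5.** *If $r=O(n^g)$ in Proposition 4, for an integer $g\ge1$, then $\limsup\mathbb E\,\eta_{4g}(X)^2\le2\varepsilon^2$.*

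*Proof.* Put $Y=(I-\Lambda_{4g})(X\otimes X)$ and $W=W({\rm i}\omega)^{\otimes2}$. From $\|Y\|^2=\langle W(X\otimes X),WY\rangle$ we get
$$\|Y\|^2\le\sqrt2\,{\rm dist}(W({\rm i}\omega)X,V)\,\|Y\|+\|P_{V\otimes V}WY\| .$$
It suffices to show that the last term tends to zero in mean square. Replacing $X$ by $\Pi_{\le d}X$ changes $Y$ by at most $2\|\Pi_{>d}X\|$. By property 1 we may make this replacement, with $d$ fixed. The constants below depend on $d$.

Identify the $z$-factor with $L_2(\gamma)$, so that vectors become $\mathcal B$-valued functions of $x\in\mathbb R^n$. The values at $x$ of a basis of $V\otimes V$ span a subspace $V_x\subset\mathcal B$ of dimension at most $R=(\dim V)^2=o(n^{2g+1})$. The operator $W$ is multiplication by $e^{{\rm i}\sqrt2\omega\cdot x}$. With Jensen's inequality this gives
$$\|P_{V\otimes V}WY\|^2\le\iint\|P_{V_x}Y(z,\cdot)\|^2\,d\gamma(x)\,d\gamma(x'),\qquad z=x+{\rm i}x' .$$
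The right side does not involve $\omega$.

The part of $X_k((z\pm w)/\sqrt2)$ of degree $j$ in $w$ is, up to sign,
$$\varphi=\frac{2^{-k/2}}{(k-j)!}(z\cdot\nabla)^{k-j}X_k\in\mathcal B_j .$$
The operator applied to $X_k$ here has norm at most $C|z|^{k-j}$. The function $Y(z,\cdot)$ is a sum of boundedly many products $\pm\varphi\varphi'$ of such terms, of degrees $j\ge j'$ with $j+j'>4g$. In particular $j\ge2g+1$.

Let $\mathsf m:\mathcal B_j\otimes\mathcal B_{j'}\to\mathcal B$ be multiplication, and let $B_x={\rm tr}_2(\mathsf m^*P_{V_x}\mathsf m)$. Then ${\rm tr}\,B_x\le CR$ and
$$\|P_{V_x}(\varphi\varphi')\|^2\le\langle B_x\varphi,\varphi\rangle\|\varphi'\|^2 .$$
Averaging first over $X$, by property 2, and then over $x,x'$, we obtain
$$\mathbb E\langle B_x\varphi,\varphi\rangle\le CRn^{-k}\,\mathbb E|z|^{2(k-j)}\le CRn^{-j}\to0 .$$
For each fixed $X$, the polynomials $\varphi$ and $\varphi'$ have second moments at most $2^d$ in $(x,x')$. By hypercontractivity, each of their moments is bounded. So $\|P_{V_x}(\varphi\varphi')\|^2$ tends to zero in probability. It is also uniformly integrable, being at most $C\|\varphi\|^2\|\varphi'\|^2$. Its mean therefore tends to zero. ∎

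## 5 Stability of exponential polynomials

The results of this section are deterministic. We first show that a vector with small $\eta_m$ is close to an exponential times a polynomial.

**Proposition 6.** *There is an absolute constant $C_0$ with the following property. For every $m\ge1$ and every polynomial $X$ of norm one there is $\zeta$ such that*
$$\|\Pi_{>k}W(-\zeta)X\|\le100\,\eta_m(X)+2^{-k/4}\qquad\text{for all }k\ge C_0m .$$

*Proof.* We may assume that $\eta=\eta_m(X)\le1/100$. The tensor $Z=\Lambda_m(X\otimes X)$ is a symmetric polynomial. Its Takagi decomposition and the Eckart–Young theorem give
$$Z=s\,u\otimes u+Z',\qquad \|u\|=1,\quad Z'\in u^\perp\otimes u^\perp,\quad s\ge1-\eta,\quad\|Z'\|\le\eta .$$
Since $|\langle X,u\rangle|^2\ge s-\eta\ge0.98$, the vector $X$ is within $0.15$ of a unimodular multiple of $u$.

Put $\zeta_j=\langle\partial_ju,u\rangle$, $\alpha_j=\partial_j-\zeta_j$ and $\nu^2=\sum_j\|\alpha_ju\|^2$. Then $\nu^2$ is the mean of the profile of $W(-\zeta)u$. As $Z$ has degree at most $m$ in $w$,
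$$\sum_j\|(\alpha_j\otimes I-I\otimes\alpha_j)Z\|^2=2\sum_j\|\partial_{w_j}Z\|^2\le2m .$$
Contracting the $j$th vector on the left with $u$ gives $s\alpha_ju-\langle Z',\alpha_j^*u\rangle_2$. The commutation relations give, for $t\in\mathbb C^n$,
$$\Big\|\sum_jt_j\alpha_j^*u\Big\|^2=|t|^2+\Big\|\sum_j\bar t_j\alpha_ju\Big\|^2\le(1+\nu^2)|t|^2 .$$
Hence $\sum_j\|\langle Z',\alpha_j^*u\rangle_2\|^2\le(1+\nu^2)\eta^2$. It follows that $s\nu\le\sqrt{2m}+\eta(1+\nu)$, and so $\nu^2\le3m$.

Put $Y=W(-\zeta)X$. Markov's inequality gives $\|\Pi_{\le48m}Y\|\ge1-0.25-0.15>1/2$. Since $\eta_m(Y)=\eta$,
$$\tfrac12\|\Pi_{>k}Y\|\le\|(\Pi_{>k}\otimes\Pi_{\le48m})(Y\otimes Y)\|\le\eta+\|(\Pi_{>k}\otimes\Pi_{\le48m})\Lambda_m\| .$$

All these projections preserve the total degree $h$. The space of total degree $h$ is the symmetric part of $(\mathbb C^n\otimes\mathbb C^2)^{\otimes h}$. In the factor $(\mathbb C^2)^{\otimes h}$, the projection $I\otimes\Pi_{\le48m}$ selects the words of weight at most $48m$ in the standard basis. The projection $\Lambda_m$ selects the words of weight at most $m$ in the Hadamard basis. Inner products between the two bases are $\pm2^{-h/2}$. So the last norm is at most
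$$\sup_{h>k}\ 2^{-h/2}\sum_{l\le48m}\binom hl\le\sup_{h>k}\ 2^{-h/2}\Big(\frac{eh}{48m}\Big)^{48m}\le\tfrac12\,2^{-k/4}$$
when $k\ge C_0m$ and $C_0$ is large enough. ∎

When $\eta_m\to0$, repeated dilation removes the term $2^{-k/4}$.

**Proposition 7.** *For each $m\ge1$ there is $L$ such that every sequence of polynomials $X$ of norm one with $\eta_m(X)\to0$ is near $\mathcal V_L$.*

*Proof.* Let $\tau=2^{1/8}$, and let $Y=W(-\zeta)X$ be given by Proposition 6. Choose $d=d(n)\to\infty$ with $100\eta_m(X)\le2^{-d/4}$, and put $\tilde X=\tau^N\Pi_{\le d}Y$. Then $\|\tilde X_k\|=O_m(2^{-k/8})$ and $\tau^{-N}\tilde X=Y+o(1)$.

In total degree $h\le d$, the tensor $\tilde X\otimes\tilde X$ equals $\tau^h$ times $Y\otimes Y$. Its part of total degree above $d$ has norm $o(1)$. Therefore $\eta_m(\tilde X)\le\tau^d\eta_m(X)+o(1)\to0$. Normalizing $\tilde X$, we obtain a polynomial $X^{(1)}$ of norm one such that, for large $n$,
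$$X=\lambda W(\zeta)\tau^{-N}X^{(1)}+o(1),\qquad|\lambda|\le A,\qquad\|X^{(1)}_k\|\le A2^{-k/8},$$
and $\eta_m(X^{(1)})\to0$. Here $A$ depends only on $m$.

Repeat this construction $j$ times. The operator $\tau^{-N}$ is the splitting with vector $(\tau^{-1},\sqrt{1-\tau^{-2}})$ followed by contraction with the constant $1$. Splittings compose to splittings, and Weyl operators pass through them by (3). By induction,
$$X=\lambda_jW(\beta_j)\langle S_cX^{(j)},b\rangle_2+o(1),\qquad|\lambda_j|\le A^j,\quad c\in\mathbb R^{j+1},\quad c_1=\tau^{-j},$$
where $\beta_j\in\mathbb C^n$ and $b$ is a unit vector in the last $j$ factors.

By the binomial law, the part of $S_cX^{(j)}$ of degree above $L$ in the first factor has squared norm at most
$$\tau^{-2j(L+1)}\sum_k\binom{k}{L+1}\|X^{(j)}_k\|^2\le C_{m,L}^2\,\tau^{-2j(L+1)} .$$
Thus $\limsup_n{\rm dist}(X,\mathcal V_L)\le C_{m,L}(A\tau^{-L-1})^j$ for every $j$. Choose $L$ with $\tau^{L+1}>A$ and let $j\to\infty$. ∎

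### 5.1 Removing the exponential

The next statement is the source of the integer exponent. It places no bound on $\zeta$, and one subspace serves all $\zeta$ and $p$.

**Proposition 8.** *Fix $g,\theta>0$ and $\ell\ge1$, and let $V\subset\mathcal B$ be subspaces with $\dim V\le n^g$. There are subspaces $M\subset\mathcal B_\ell$ with $\dim M\le n^{g+\theta+o(1)}$ and the following property. Suppose that, along some sequence of $n$, the polynomial $p$ has bounded norm and degree at most $\ell$, and $W(\zeta)p$ is near $V$. Then $p_\ell$ is near $M$ along that sequence.*

*Proof.* We pass to subsequences freely, and may assume that $\|p_\ell\|$ is bounded below. Every subspace below is constructed from $V$ and one index $j$ with boundedly many values. None depends otherwise on $\zeta$ or $p$. Put $\phi_t=W(t\zeta)1$ and $t_j=2^{-j/2}(\ell+2)^{-1/2}$.

*Step 1: the exponential is near a small subspace.* Split $W(\zeta)p$ with the vector $(t_0,s_0)$, where $s_0=\sqrt{1-t_0^2}$, and contract with $W(s_0\zeta)p_\ell$. The result is $s_0^\ell\|p_\ell\|^2\phi_{t_0}$. By Proposition 1(b), $\phi_{t_0}$ is near a subspace $U_0$ of dimension at most $n^g\log n$.

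*Step 2: choosing a scale.* Given $U_j$, let $R_j\subset\mathcal B\otimes\mathcal B$ be its image under the splitting with vector $(2^{-1/2},2^{-1/2})$. Let $U_{j+1}$ be spanned by the eigenvectors of ${\rm tr}_2P_{R_j}$ with eigenvalue above $n^\theta$. Then $\dim U_{j+1}\le n^{-\theta}\dim U_j$. So $U_j=0$ for $j>g/\theta$ and large $n$.

Along a subsequence there is therefore an index $j\le g/\theta$ such that $\phi_{t_j}$ is near $U_j$, while the distance from $\phi_{t_{j+1}}$ to $U_{j+1}$ is bounded below. Put
$$t=t_{j+1},\qquad Q=I-P_{U_{j+1}},\qquad b=Q\phi_t,\qquad A=(Q\otimes I)P_{R_j}.$$
The splitting sends $\phi_{t_j}$ to $\phi_t\otimes\phi_t$. Hence $\|b\|$ is bounded below, and
$$A(\phi_t\otimes\phi_t)=b\otimes\phi_t+o(1),\qquad {\rm tr}_2(AA^*)=Q({\rm tr}_2P_{R_j})Q\le n^\theta I. \tag{5}$$

*Step 3: adjoining a copy of the exponential.* Let $c=(s,t,\dots,t)$, with $\ell+1$ entries $t$ and $s=\sqrt{1-(\ell+1)t^2}>0$. Number the factors $0,\dots,\ell+1$. The vector
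$$\Psi=(I\otimes Q^{\otimes(\ell+1)})S_cW(\zeta)p$$
is near $V_1=(I\otimes Q^{\otimes(\ell+1)})S_cV$.

The polynomial $S_cp$ has degree at most $\ell$, so each of its monomials omits one of the blocks $z^1,\dots,z^{\ell+1}$. Group the monomials by the first omitted block. By (3), this gives $\Psi=\sum_{l=1}^{\ell+1}y_l\otimes b^{(l)}$, where $b^{(l)}$ is $b$ placed in factor $l$ and $y_l$ is a bounded vector in the other factors.

Add one more factor, and let $A_l$ be $A$ acting on factor $l$ and the new factor. Put $T_l=(P_{V_1}\otimes I)A_l$. By (5),
$$\Psi\otimes\phi_t=(P_{V_1}\otimes I)(\Psi\otimes\phi_t)+o(1)=\sum_lT_l\big(y_l\otimes\phi_t^{(l)}\otimes\phi_t\big)+o(1),$$
and
$$\|T_l\|_{\rm HS}^2={\rm tr}\big(P_{V_1}\,({\rm tr}_2AA^*)^{(l)}\big)\le n^{g+\theta}.$$
By Proposition 1(a), $\Psi\otimes\phi_t$ is near $\sum_l[T_l]$, which has dimension at most $n^{g+\theta+o(1)}$.

*Step 4: cancelling the exponential.* Contract each of the factors $1,\dots,\ell+1$ with $b$. We obtain $W(s\zeta)\tilde p\otimes\phi_t$, where $\deg\tilde p\le\ell$. The terms of $S_cp$ of degree $\ell$ in $z^0$ involve no other block, and $\langle\phi_t,b\rangle=\|b\|^2$. Hence $\tilde p_\ell=s^\ell\|b\|^{2\ell+2}p_\ell$.

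Let $\rho=\sqrt{s^2+t^2}$. An orthogonal change of the two remaining blocks of variables turns this vector into
$$(W(\rho\zeta)\otimes I)\,\tilde p\big((sz+tw)/\rho\big).$$
Its part of degree $\ell$ in $w$ is $(t/\rho)^\ell\phi_\rho\otimes\tilde p_\ell$. Contracting the first factor with $\phi_\rho$ leaves $p_\ell$, multiplied by a scalar that is bounded below.

Each operation in this step is a contraction or a bounded operator independent of $\zeta$ and $p$. By Proposition 1(b), $p_\ell$ is near a subspace of $\mathcal B_\ell$ of dimension at most $n^{g+\theta+o(1)}$, determined by $V$ and $j$. Let $M$ be the sum of these subspaces over $j\le g/\theta$. ∎

## 6 Intrinsic dimensionality of dot-product kernels

**Theorem 1.** *For every integer $q\ge0$ the following are equivalent.*

*(a) For some $\theta>0$, $\ \liminf_{n\to\infty}d^0_{K_n}(\lfloor n^{q+1-\theta}\rfloor)=0$.*

*(b) $d_{K_n}(r_q)=0$ for every $n$.*

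*(c) $a\in\mathcal C_q$.*

*Proof.* Proposition 2 shows that (c) implies (b), and (b) clearly implies (a). Assume (a), with $\theta<1$, and take $V,X,\omega$ from Proposition 4 with $\varepsilon=0$. By (4), it is enough to show that ${\rm dist}(X,\mathcal V_q)\to0$ in probability.

Put $m=4q+4$, and take $L$ from Proposition 7. For $q<\ell\le L$, apply Proposition 8 with $g=q+1-\theta/2$ and with $\theta/4$ in place of $\theta$. This gives subspaces $M_\ell\subset\mathcal B_\ell$ of dimension $o(n^{q+1})$. The span $M_\ell\mathcal B_j$ of the products is a subspace of $\mathcal B_{\ell+j}$ of dimension $o(n^{\ell+j})$. By properties 2 and 3 and Proposition 5,
$$\Theta={\rm dist}(W({\rm i}\omega)X,V)+\eta_m(X)+\sum_{q<\ell\le L}\ \sum_{j\ge0}2^{-j}\|P_{M_\ell\mathcal B_j}X\|$$
tends to zero in probability.

Suppose that, along a subsequence, ${\rm dist}(X,\mathcal V_q)\ge\alpha$ with probability at least $\alpha>0$. By property 1 there is $k_0$ such that $\|\Pi_{\le k_0}X\|\ge1/2$ with probability at least $1-\alpha/2$ for large $n$. We can therefore fix one outcome for each large $n$ in the subsequence so that
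$${\rm dist}(X,\mathcal V_q)\ge\alpha,\qquad\|\Pi_{\le k_0}X\|\ge1/2,\qquad\Theta\to0 .$$

By Proposition 7, $X=W(\zeta)p+o(1)$ with $\deg p\le L$. By (2), $\zeta$ is bounded. Pass to a subsequence and drop the leading components of $p$ that tend to zero. Then $p$ has a fixed degree $\ell$, and $\|p_\ell\|$ is bounded below. Since $X$ stays away from $\mathcal V_q$, we have $\ell>q$.

The vector $W({\rm i}\omega+\zeta)p$ is near $V$, so $p_\ell$ is near $M_\ell$. As $\Theta\to0$, it follows that
$$\langle X,p_\ell h\rangle\to0\qquad\text{for every fixed $j$ and every bounded sequence }h\in\mathcal B_j. \tag{6}$$

Choose unitary coordinates in which $\zeta=s\mathbf e_1$ with $s\ge0$. For fixed $l$, expand the exponential in $p_\ell(z)(z_1-s)^le^{sz_1}$. The series converges in norm uniformly in $n$, by the bound on multiplication in Section 2.2. So (6) shows that this function is asymptotically orthogonal to $X$. Applying $W(-\zeta)$ gives
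$$\langle p,\ z_1^l\,p_\ell(z+s\mathbf e_1)\rangle\to0\qquad\text{for every }l\ge0. \tag{7}$$

If $s\to0$ along a subsequence, then $l=0$ gives $\|p_\ell\|\to0$, a contradiction. So $s$ is bounded below. Write $p_\ell=\sum_jz_1^{\ell-j}w_j$, with $w_j$ homogeneous of degree $j$ in $z_2,\dots,z_n$. Along a subsequence there is $j$ such that $\|w_j\|$ is bounded below and $w_{j'}\to0$ for all $j'<j$. Then
$$z_1^{\ell-j}p_\ell(z+s\mathbf e_1)=s^{\ell-j}z_1^{\ell-j}w_j+(\text{terms of degree}>\ell)+o(1).$$
Its inner product with $p$ is $s^{\ell-j}\|z_1^{\ell-j}w_j\|^2+o(1)$. This contradicts (7). ∎

The second theorem says that at a fixed accuracy, too, no choice of features is much better than the monomials.

**Theorem 2.** *There is an absolute integer $C$ such that, for every $\kappa$ and every $q\ge1$,*
$$\frac{\delta_{Cq}-2^{-q}}{C}\ \le\ \liminf_{n\to\infty}d^0_{K_n}(r_q)\ \le\ \sup_nd_{K_n}(r_q)\ \le\ \delta_q .$$

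*Proof.* The upper bound is Proposition 2. Let $\varepsilon$ be the lower limit, and apply Propositions 4 and 5 along a sequence that attains it. Apply Proposition 6 with $m=4q$ and $k=Cq$, where $C\ge\max(4C_0,150)$. Then (4) gives $\delta_{Cq}\le100\sqrt2\,\varepsilon+2^{-Cq/4}$. ∎

### 6.1 Polynomial and neural kernels

It remains to locate the standard kernels relative to the cones. Put $T(k)=(\sum_{l>k}a_l)^{1/2}$. Every nonnegative sequence supported on $\{0,\dots,q\}$ is the profile of a polynomial of degree at most $q$. So $\delta_q\le T(q)$.

**Proposition 9.** *If $a\in\mathcal C_q$, then either $\kappa$ is a polynomial of degree at most $q$, or at most $q$ of its coefficients vanish.*

*Proof.* Take $n=2$. Let $b(s,p)$ be the profile of $W(s\mathbf e_1)p$, where $s\ge0$, $\deg p\le q$ and $\|p\|=1$. Each $b_k(s,p)$ is continuous, and it vanishes as $s\to\infty$ by (2). By Proposition 3 and weak-$*$ compactness of bounded sets of measures, $a=\int b(s,p)\,d\mu$ for a finite positive measure $\mu$.

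If $\mu$ is carried by $s=0$, the first alternative holds. Otherwise some $b(s,p)$ with $s>0$ vanishes wherever $a$ does. It is a sum of sequences (1), and a nonzero sequence (1) has at most $j+\deg P\le q$ zeros. ∎

So every exponent occurs in Theorem 1. The kernel $u^qe^{u-1}$ and all polynomial kernels of degree $q$ have exponent exactly $q$. A nonpolynomial kernel with infinitely many zero coefficients has an infinite exponent.

At a fixed accuracy we use the following two estimates. The sum in (a) is a discrete Fisher information, close to the one used for Poisson approximation in [11].

**Proposition 10.** *(a) For every $\lambda\ge0$,*
$$\delta_q^2\le\frac1{q+1}\sum_k\Big(\sqrt{(k+1)a_{k+1}}-\sqrt{\lambda a_k}\Big)^2 .$$

*(b) If $a_k=0$ for all $k\ge2$ of one parity, then $4\delta_q\ge T(106q)-2^{-q}$ for every $q\ge1$.*

*Proof.* (a) The vector $\psi=\sum_k\sqrt{a_k/k!}\,z_1^k$ has profile $a$. The sum equals $\|(\partial_1-\sqrt\lambda)\psi\|^2$, which is the mean of the profile of $W(-\sqrt\lambda\,\mathbf e_1)\psi$. Markov's inequality bounds ${\rm dist}(\psi,\mathcal V_q)^2$ by the right side, and $\delta_q\le{\rm dist}(\psi,\mathcal V_q)$.

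(b) Let $O$ be the set of $k\ge2$ of the given parity. Let $Y=W(\zeta)p\in\mathcal V_q$ have norm one.

If $|\zeta|\ge6\sqrt q$, then (2) bounds both $\|\Pi_{\le1}Y\|$ and $|\langle Y(z),Y(-z)\rangle|$ by $e^{-6}$. So the profile of $Y$ gives mass at least $1/4$ to $O$.

If $|\zeta|<6\sqrt q$, use the identity $2^NY=e^{3|\zeta|^2/2}W(2\zeta)[p(2z+3\bar\zeta)]$. It gives $\|2^NY\|\le2^qe^{72q}\le2^{105q}$, and hence $\|\Pi_{>106q}Y\|\le2^{-q}$.

By Proposition 3, every $b\in\mathcal C_q$ therefore satisfies
$$\sum_{k>106q}b_k\le4\sum_{k\in O}b_k+4^{-q}\sum_kb_k .$$
With $\delta=\|\sqrt a-\sqrt b\|$, this gives $T(106q)\le\delta+2\delta+2^{-q}(1+\delta)$. ∎

Let $q^*(\varepsilon)$ be the least $q$ such that $d_{K_n}(r_q)\le\varepsilon$ for all $n$. We can now verify the table in the Introduction. Its first row is the Example of Section 3.

**Inhomogeneous polynomial kernels.** For $\kappa(u)=(c+u)^d/(1+c)^d$ with $c>0$, the sequence $a$ is binomial with parameter $\beta=1/(1+c)$. Take $\lambda=\beta d$. Then $(k+1)a_{k+1}=\lambda a_kt_k$, where $t_k=(d-k)/(d(1-\beta))$. The sum in Proposition 10(a) is at most
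$$\lambda\sum_ka_k(t_k-1)^2=\frac{\beta^2}{1-\beta}=\frac1{c(1+c)} .$$
Hence $q^*(\varepsilon)\le1/(c(1+c)\varepsilon^2)$ for every degree $d$.

**Homogeneous polynomial kernels.** For $\kappa(u)=u^d$ we have $T(k)=1$ for $k<d$. By Theorem 2 and Proposition 10(b), the limiting error is at least $1/(10C)$ whenever $3\le q<d/(106C)$. Also $q^*(\varepsilon)\le d$. So $q^*(\varepsilon)\asymp d$ as $d\to\infty$, uniformly in $\varepsilon<1/(10C)$.

**The neural tangent kernel.** For a two-layer ReLU network [3], the normalized kernel is
$$\kappa(u)=\frac u2+\frac{2u\arcsin u+\sqrt{1-u^2}}{2\pi}.$$
Here $a_k=0$ for odd $k\ge3$, and $a_k\asymp k^{-3/2}$ for even $k\ge2$. So $T(k)\asymp k^{-1/4}$. The bound $\delta_q\le T(q)$, Proposition 10(b) and Theorem 2 give $q^*(\varepsilon)\asymp\varepsilon^{-4}$ as $\varepsilon\to0$.
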